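# Sharp Penalty Exponents for Preconditioned Conjugate Gradient Cycles on a Curved Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a regular solution, the preconditioner $(I+rB^TB)^{-1}$, with $B$ the constraint Jacobian, keeps an augmented Lagrangian well conditioned as the penalty $r$ grows. We study the dependence on $r$ that remains away from the solution. The setting is one equality constraint, whose feasible set has dimension $d\ge2$ and definite curvature, and cycles of $k$ preconditioned Fletcher–Reeves iterations with exact line searches and a fixed multiplier. For almost every curvature and cost gradient at a feasible starting point, the number of cycles needed to leave a small fixed ball has exact order $r^{J/(3J-1)}$, where $J=\lceil k/d\rceil$. For the Fletcher–Reeves versions of Hager's two global algorithms, started with penalty $r$ and the least-squares multiplier, the order is $r^{2/5}$. One iteration fewer per cycle gives $r^{1/2}$. No fixed cycle length attains the bound $O(r^{1/3})$ provided by one restoration step per cycle.

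**Key Words.** Augmented Lagrangians, preconditioning, conjugate gradients, lower bounds, restoration, Lanczos process.

## 1. Introduction

We determine how a large penalty slows the preconditioned conjugate gradient scheme of Hager (Ref. 1). For a problem with $n$ unknowns and $m$ constraints, Hager shows that one Newton restoration step, a multiplier update, and $n-m$ projected conjugate gradient iterations give local quadratic convergence. His global methods, Algorithms 5.1 and 5.2 of Ref. 1, behave differently when the Kuhn–Tucker error is not falling. They then omit restoration and apply $n$ conjugate gradient iterations to the augmented Lagrangian, with preconditioner $(I+rB^TB)^{-1}$. The preconditioned Hessian is well conditioned uniformly in $r$, but on a neighborhood of the solution that depends on $r$. The cost of reaching this neighborhood is not estimated.

We show that this cost can grow as a power of $r$ on a fixed, regular problem. Consider one constraint with definite curvature and a feasible set of dimension $d\ge2$. A *cycle* consists of $k$ preconditioned Fletcher–Reeves iterations with exact line searches. For almost all data at a feasible starting point, the number of cycles needed to leave a small fixed ball lies between two positive multiples of $r^\nu$, where

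$$\nu=J/(3J-1),\qquad J=\lceil k/d\rceil. \tag{1}$$

Thus the exponent takes the values $1/2,\ 2/5,\ 3/8,\ 4/11,\ldots$, and it drops only when $k$ passes a multiple of $d$. For $k>d$, we also find the limiting path of the iterates in the ball.

For every $m\ge1$ and $n\ge m+2$, we obtain a problem on which the Fletcher–Reeves versions of both global algorithms need at least a multiple of $r^\nu$ iterations, with $J=\lceil n/(n-m)\rceil$. The exponent is $2/5$ when $m\le n/2$. In comparison, one Newton step after each cycle gives $O(r^{1/3})$, even for $k=1$. No fixed number of additional Fletcher–Reeves iterations can therefore replace the restoration step. These results concern runs in which the penalty is large while the solution is still distant. They do not conflict with the convergence theorems of Ref. 1, and they do not cover the Polak–Ribière or Daniel formulas.

The exponent comes from a drift away from the feasible set. At violation $h>0$, a cycle moves a distance of order $\ell=1/(2rh)$, and curvature increases the violation by a fraction of order $\delta=2r\ell^3$. In the preconditioned metric, the normal part of the gradient has squared length about $\omega=1/(r\ell^2)$. It can cancel the increase only when the tangential part of a search direction falls to order $\omega$. Each round of $d$ iterations gains a factor of order $\delta$, and no more. The drift therefore stops when $\omega$ is comparable to $\delta^{J-1}$, that is, when $\ell$ has order $r^{-\nu}$.

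The closest earlier work, besides Ref. 1 and its sequel Ref. 2, is of three kinds. First, Luenberger (Ref. 3) obtains an asymptotic rate independent of the penalty by restarting every $m+1$ iterations, and Gould (Ref. 4) preconditions the linear systems of penalty methods. Second, there are global upper bounds for other methods on broad problem classes. At fixed accuracy, the bound of El Bourkhissi and Necoara (Ref. 5), whose step uses a regularized form of the same matrix, grows like $r^{1/2}$. The bounds of Goyens and Grapiglia (Ref. 6) grow like $r$ for first-order inner solvers and like $r^{1/2}$ for second-order ones, up to logarithms. Third, curved valleys are known to obstruct descent. Jarre (Ref. 7) gives a lower bound, exponential in the dimension, for polygonal descent paths in a chained valley, and Brooks (Ref. 8) observes power laws numerically for Levenberg–Marquardt methods. We know of no earlier lower bound in $r$ for the algorithms of Ref. 1, and of no earlier occurrence of the exponents (1).

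Several ideas in the proof have precedents. The gain made by one round underlies Cohen's quadratic convergence theorem (Ref. 9). Powell (Ref. 10) studies the loss of finite termination when the initial direction is not a gradient. Our use of a perturbed Lanczos recursion and its local orthogonality follows the rounding error analysis of Paige (Ref. 11). The conserved quantity in Section 4 is the generating function for the integrals of Ragnisco's discrete Neumann system (Ref. 12). We derive everything needed from these ideas directly.

Section 2 reduces a cycle to a normal form, and Section 3 identifies the null set of data to be excluded. Section 4 analyzes one cycle. The iteration counts are proved in Section 5.

## 2. Preconditioned Cycles

Fix integers $d\ge2$ and $k\ge1$, and define $J$ and $\nu$ by (1). Consider the problem

$$\text{minimize } f(x),\quad\text{subject to } h(x)=0,\ x\in R^{d+1}, \tag{2}$$

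where $f$ and $h$ are real valued and three times continuously differentiable. Gradients are row vectors, and $|\cdot|$ is the Euclidean norm. For a fixed multiplier $\lambda$, put

$$\mathbf L(x)=f(x)+\lambda h(x)+rh(x)^2 .$$

Near a point where $\nabla h\ne0$, choose a twice continuously differentiable matrix $Z(x)$ whose $d$ columns are an orthonormal basis for the null space of $\nabla h(x)$. The *data* at $x$ are

$$Q=Z^T\nabla^2h(x)Z,\qquad b=-Z^T\nabla f(x)^T. \tag{3}$$

We write $q(u)=u^TQu/2$. Only positive-definite $Q$ will be considered; the negative-definite case follows by changing the signs of $h$ and $\lambda$.

The Fletcher–Reeves iteration (Ref. 13) for a function $F$ with preconditioner $M$ can be written

$$p_j=-Mg_j+c_jP_{j-1},\qquad P_j=p_j/c_j,\qquad v_{j+1}=v_j+a_jP_j, \tag{4}$$

where $g_j=\nabla F(v_j)^T$, $c_j=g_j^TMg_j$, and $P_{-1}=0$. As in the local theorems of Ref. 1, $a_j>0$ gives the first local minimizer along the ray. A *cycle from $x$* consists of $k$ iterations (4), starting at $x$, with

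$$F=\mathbf L,\qquad M=(I+r\nabla h(x)^T\nabla h(x))^{-1}.$$

Its final point is denoted $x_+$.

Let $G_j$ be the mean of $\nabla^2F$ over the segment $[v_j,v_{j+1}]$, so that $g_{j+1}-g_j=a_jG_jP_j$. Put $\pi_j=\sum_{i\le j}1/c_i$.

**Lemma 2.1.** If $M$ is positive definite and $v_0,\ldots,v_{j+1}$ are generated by (4), then

$$g_j^TP_j=-1,\qquad g_{j+1}^TP_j=0,\qquad a_jP_j^TG_jP_j=1,\qquad P_j^TM^{-1}P_j=\pi_j, \tag{5}$$

$$g_j^TMg_{j+1}/a_j=c_jP_{j-1}^TG_jP_j=p_{j+1}^TG_jP_j. \tag{6}$$

**Proof.** The line search gives $g_{j+1}^TP_j=0$. The first and last identities in (5) then follow from $P_j=P_{j-1}-Mg_j/c_j$. The third is the difference of the first two. For (6), we have

$$g_{j+1}^TMg_j=c_jg_{j+1}^T(P_{j-1}-P_j)=c_j(g_{j+1}-g_j)^TP_{j-1},$$

$$p_{j+1}^T(g_{j+1}-g_j)=-c_{j+1}+g_{j+1}^TMg_j+c_{j+1}.\qquad\square$$

Next, we magnify the tangential and normal variables at different rates.

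**Lemma 2.2.** Let $x$ range over a compact set on which $\nabla h\ne0$. Let $0<\ell\le1$, with $r\ell h(x)$ and $r\ell^3$ bounded. For $v=(u,z)\in R^d\times R$, define

$$x(v)=x+\ell Zu+\ell^2z\,\nabla h(x)^T/|\nabla h(x)|^2,$$

$$F(v)=[\mathbf L(x(v))-\mathbf L(x)]/\ell,\qquad \chi(v)=z+q(u).$$

Then

$$h(x(v))=h(x)+\ell^2[\chi(v)+O(\ell)], \tag{7}$$

$$F(v)=-b^Tu+2r\ell h(x)\chi(v)+r\ell^3\chi(v)^2+O(\ell). \tag{8}$$

The remainders and their first two derivatives are $O(\ell)$ on bounded sets of $v$. The cycle from $x$ is the image of iteration (4) for $F$, with $v_0=0$ and

$$M=\operatorname{diag}(I,\omega),\qquad \omega=\ell^{-2}\big(r+|\nabla h(x)|^{-2}\big)^{-1}. \tag{9}$$

**Proof.** The functions $[h(x(v))-h(x)]/\ell^2$ and $\chi(v)$ have the same value and gradient at zero, and their Hessians differ by $O(\ell)$. This gives (7). Similarly, $f+\lambda h$ contributes $-b^Tu+O(\ell)$ to $F$. Squaring (7) now gives (8).

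If $K$ is the Jacobian of $x(v)$, the change of variables turns the preconditioner into

$$K^{-1}(I+r\nabla h^T\nabla h)^{-1}K^{-T}=\ell^{-2}\operatorname{diag}(I,\omega).$$

Positive factors in the function or the preconditioner do not affect the iterates. □

## 3. Nondegenerate Data

In this section, iteration (4) acts on $R^d$ with $M=I$. It starts at zero, and its iterates are denoted $u_j$. "Almost every" refers to Lebesgue measure on the pairs $(Q,b)$ with $Q$ symmetric and positive definite. The conditions introduced below do not depend on the choice of $Z$.

Suppose that $Q$ has distinct eigenvalues $\kappa_1,\ldots,\kappa_d$. Choose eigenvectors with $e_\alpha^TQe_\alpha=1$, and write $[w]_\alpha=e_\alpha^TQw$. A vector is *cyclic* if none of these coordinates vanishes.

Let $b$ be cyclic, and apply $d$ iterations to

$$-b^Tu+q(u)+(\delta/2)q(u)^2 .$$

At $\delta=0$, this is the linear conjugate gradient method. Hence $g_0,\ldots,g_{d-1}$ are nonzero and $g_d=p_d=0$. By the implicit function theorem, $P_{d-1}$ and $p_d$ are smooth in $(Q,b,\delta)$ near $\delta=0$. Define

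$$\Lambda_\alpha(Q,b)=\frac{d}{d\delta}\Big([P_{d-1}]_\alpha[p_d]_\alpha\Big)\Big|_{\delta=0}. \tag{10}$$

We call $(Q,b)$ *nondegenerate* if $Q$ is positive definite with distinct eigenvalues, $b$ is cyclic, and every $\Lambda_\alpha$ is nonzero.

**Lemma 3.1.** The nondegenerate pairs form an open set of full measure.

**Proof.** Openness follows from smoothness. Put $\rho_j=P_{j-1}^TQp_j$ and $\mu_j=1+\delta q(u_j)$. Since $g_j=-b+\mu_jQu_j$, we have

$$g_{j+1}-g_j=\mu_{j+1}a_jQP_j+(\mu_{j+1}-\mu_j)Qu_j .$$

By (6), this vector is orthogonal to $p_{j+1}-c_jP_{j-1}$. Therefore,

$$\mu_{j+1}a_j(\rho_{j+1}-\rho_j)=(\mu_{j+1}-\mu_j)(c_jP_{j-1}-p_{j+1})^TQu_j .$$

At $\delta=0$, conjugacy and (5) give $q(u_{j+1})-q(u_j)=a_j/2$ and $p_{j+1}^TQu_j=0$. They also give $P_{j-1}^TQu_j=1$ for $j\ge1$. Since $u_0=0$ and $\rho_0=0$, differentiation and summation yield

$$\sum_\alpha\Lambda_\alpha=\frac{d\rho_d}{d\delta}\Big|_{\delta=0}=\frac12\sum_{j=1}^{d-1}c_j>0 .$$

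For diagonal $Q$, each $\Lambda_\alpha$ is a rational function of $(\kappa_1,b_1),\ldots,(\kappa_d,b_d)$. Indeed, each line search equation is polynomial, and it is linear in the step when $\delta=0$. Permuting these pairs permutes the $\Lambda_\alpha$. If one of them vanished identically, all would, and their sum could not be positive. Hence their product is nonzero almost everywhere. Orthogonal diagonalization gives the result for general $Q$. □

The first cycles from a feasible point are governed by a different model. Set $\eta_1=0$. Given $\eta_i$, apply $k$ iterations to the strictly convex function

$$\Psi(u)=-b^Tu+\eta_iq(u)+q(u)^2/2, \tag{11}$$

and put $\eta_{i+1}=\eta_i+q(u_k)$. We call this the $i$th *model cycle*. If a gradient vanishes, the remaining iterates of that cycle are taken equal to the current one.

**Lemma 3.2.** If $b\ne0$, then $\eta_i\to\infty$. For almost every $(Q,b)$, no gradient vanishes in any model cycle.

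**Proof.** Suppose that the increasing sequence $\eta_i$ is bounded. Then the first iteration of each cycle reduces $\Psi$ by an amount bounded away from zero. Since $\Psi(u)\ge-b^Tu$, the increments $q(u_k)$ are bounded away from zero, a contradiction. The second assertion takes two steps.

*Step 1. Analytic dependence along lines.* Let $(Q,b)$ depend affinely on $t$ in an open interval on which $Q$ is positive definite and $b\ne0$. We claim that all model iterates, and hence all $\eta_i$, are analytic in $t$.

Suppose that $\eta_i$ and $u_0,\ldots,u_j$ are analytic. If $g_j\equiv0$, then $u_{j+1}=u_j$. Otherwise, no earlier gradient in the cycle vanishes identically, so

$$P_j=-g_0/|g_0|^2-\cdots-g_j/|g_j|^2$$

is meromorphic. It is not identically zero, by (5). Near any $t_0$, it is an integer power of $t-t_0$ times an analytic vector $\tilde P(t)$ with $\tilde P(t_0)\ne0$.

The minimizer of $\Psi$ on the line through $u_j$ with direction $\tilde P$ has $\Psi<0$, so it is not the origin. The Hessian

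$$\nabla^2\Psi(u)=(\eta_i+q(u))Q+Quu^TQ$$

is positive definite there, and the minimizer is therefore analytic in $t$. It equals $u_{j+1}$ when $g_j(t)\ne0$. When $g_j(t)=0$, both points equal $u_j$. This proves the claim.

Fix $i$, and suppose that some pair has $g_k\ne0$ in the $i$th cycle. Since $d\ge2$, almost every line through that pair avoids $b=0$. On the part of such a line where $Q$ is positive definite, $g_k$ has at most countably many zeros. Integration in polar coordinates shows that $g_k\ne0$ almost everywhere. It remains to find one such pair for each $i$.

*Step 2. An example.* Take $Q=\operatorname{diag}(1,2,\ldots,d)$ and $b=(1,\epsilon,0,\ldots,0)$, and let $\epsilon\downarrow0$. The iterates stay in the first coordinate plane. By Step 1, the iterates $u_j$, $j\ge1$, of the $i$th cycle equal $(\upsilon,0)+O(\epsilon)$ for some $\upsilon>0$. With $\mu=\lim\eta_i+\upsilon^2/2$, we have $\mu\upsilon=1$. For $j\ge1$, the mean Hessians tend to $\operatorname{diag}(\mu+\upsilon^2,2\mu)$.

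Direct calculation and (5) give

$$g_1=\frac{(-\epsilon^2,\epsilon)}{1+2\epsilon^2},\qquad P_0\to(1,0),\qquad \epsilon P_1\to(0,-1),\qquad a_1\sim\frac{\epsilon^2}{2\mu}.$$

By (6), $P_1^TQu_1=0$. It follows that $g_2=q(a_1P_1)Qu_1$, since both sides have the same products with $P_0$ and $P_1$. Thus

$$g_2=\beta\epsilon^2[(1,0)+o(1)],\qquad p_2=-g_2+O(\epsilon^3),\qquad \beta=\upsilon/(4\mu^2).$$

Put $R_j=g_j^Tg_{j+1}/a_j$. By (6), $R_1\sim2\mu\beta\epsilon^2$ and

$$R_j-R_{j-1}=P_{j-1}^T(G_j-G_{j-1})p_j. \tag{12}$$

The off-diagonal entry of $\nabla^2\Psi(u)$ is twice the product of the two components of $u$. Also,

$$u_2-u_1=(0,-\epsilon/(2\mu))+o(\epsilon),\qquad u_3-u_2=O(\epsilon^2).$$

Hence $G_2-G_1=O(\epsilon)$, with off-diagonal entry $-\upsilon^2\epsilon/2+o(\epsilon)$. From (12),

$$R_2\sim(2\mu-\upsilon^2/2)\beta\epsilon^2 .$$

The coefficient is positive because $\mu\ge\upsilon^2/2$.

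Both $g_2$ and $p_2$ are asymptotically parallel to the same eigenvector of the limiting Hessian, so $g_3=o(\epsilon^2)$. As long as the gradients are nonzero, (5) gives successively

$$|u_{j+1}-u_j|=O(|g_j|),\qquad |g_{j+1}|=O(|g_j|),\qquad |P_j|=O(1/|g_j|).$$

Thus $G_j-G_{j-1}=O(|g_{j-1}|)$, and (12) is $O(|g_j|)=o(\epsilon^2)$ for $j\ge3$. By induction, $R_j>0$ and $g_{j+1}\ne0$ for $1\le j<k$, provided $\epsilon$ is small. □

## 4. Analysis of One Cycle

Let $\Omega$ be a closed ball on which $\nabla h\ne0$ and the data (3) are nondegenerate. For $x\in\Omega$ with $h(x)>0$, define

$$\ell=\frac1{2rh(x)},\qquad \delta=2r\ell^3,\qquad \tau=\frac1{r\ell^2\delta^{J-1}}. \tag{13}$$

In the next two lemmas, limits and order symbols refer to a sequence of pairs $(x,r)$ with

$$x\to\bar x,\qquad r\to\infty,\qquad\delta\to0,\qquad\tau\to\bar\tau<\infty .$$

Finitely many terms of the sequence may be discarded. The data at $\bar x$ are denoted $(\bar Q,\bar b)$. Since $\ell=\tau\delta^J/2$, Lemma 2.2 gives

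$$F(v)=-b^Tu+\chi(v)+(\delta/2)\chi(v)^2+O(\delta^J),\qquad \omega=\tau\delta^{J-1}(1+o(1)). \tag{14}$$

Split the vectors in (4) as $g_j=(g_j^u,g_j^z)$ and $P_j=(w_j,-\zeta_j)$. Let $A=Q+O(\delta)$ be symmetric, and let $\langle w,w'\rangle=w^TAw'$, with norm $\|\cdot\|$. Define

$$\sigma_j=1/\|w_j\|,\qquad y_j=\sigma_jw_j,\qquad \theta_j=(c_j+c_{j+1})\|w_j\|^2,$$

$$\gamma_j=c_j\|w_{j-1}\|\,\|w_j\|,\qquad \rho_j=\gamma_j\langle y_{j-1},y_j\rangle .$$

Here $\gamma_0=\rho_0=0$, and $y_j$ is any unit vector if $w_j=0$. Call an index $j$ *tame* if $v_0,\ldots,v_j$ exist and $\sigma_0,\ldots,\sigma_j$ are bounded.

**Lemma 4.1.** If $j$ is tame, then $v_{j+1}$ exists, and $v_{j+1}$, $\zeta_{j+1}$, $\theta_j$, $\gamma_{j+1}$ are bounded. Let $G_j^{uu}$ be the leading $d\times d$ block of $G_j$, and put $E_j=|G_j^{uu}-A|+\delta\sigma_j$. Then $E_j=O(\delta)$, and

$$a_j=\sigma_j^2(1+O(\delta)),\qquad F(v_j)-F(v_{j+1})=\tfrac12\sigma_j^2(1+O(\delta)), \tag{15}$$

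$$\gamma_{j+1}y_{j+1}+\gamma_jy_{j-1}=(\theta_jI-A)y_j+O(E_j), \tag{16}$$

$$\rho_{j+1}=\rho_j+O(E_j),\qquad \theta_j=\langle y_j,Ay_j\rangle+O(\delta). \tag{17}$$

**Proof.** We use induction on $j$. If $v_0,\ldots,v_j$ are bounded, then $g_i^z=1+O(\delta)$ and $c_i\ge\omega(g_i^z)^2$ for $i\le j$. Consequently,

$$\zeta_j=\omega\sum_{i\le j}g_i^z/c_i=\omega\pi_j(1+O(\delta))=O(1). \tag{18}$$

The direction $\sigma_jP_j=(y_j,-\sigma_j\zeta_j)$ is therefore bounded. On bounded sets, $\nabla^2F=\operatorname{diag}(A,0)+O(\delta)$. Along this direction, $F$ has initial slope $-\sigma_j$, and its second derivative is $1+O(\delta)$ on bounded intervals. This proves (15), the existence and boundedness of $v_{j+1}$, and (18) for $j+1$.

The third identity in (5) gives the sharper estimate $a_j=\sigma_j^2(1+O(E_j))$. Hence

$$(g_{j+1}^u-g_j^u)/\sigma_j=Ay_j+O(E_j).$$

Substituting $g_i^u=c_i(w_{i-1}-w_i)$ gives (16).

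By (6), $G_j\sigma_jP_j$ is orthogonal to

$$(p_{j+1}-c_jP_{j-1})/\sigma_j=\big(\gamma_{j+1}y_{j+1}-\gamma_jy_{j-1},\ O(\theta_j\sigma_j)\big).$$

It follows that

$$\rho_{j+1}-\rho_j=O\big(E_j(\gamma_j+\gamma_{j+1}+\theta_j)\big).$$

By induction, $\gamma_j=O(1)$ and $\rho_j=O(\delta)$. Taking the norm of (16), and then its inner product with $y_j$, we obtain

$$\gamma_{j+1}\le\theta_j+O(1),\qquad \theta_j=\langle y_j,Ay_j\rangle+\rho_j+\rho_{j+1}+O(\delta).$$

Thus $\theta_j=O(1)+O(\delta\theta_j)$. So $\theta_j$ and $\gamma_{j+1}$ are bounded, and (17) follows. □

Relations (16) and (17) describe a perturbed Lanczos process in dimension $d$. The exact process would stop after $d$ steps. We show that the perturbed process restarts after every $d$ steps, each time through a coefficient of exact order $\delta$. Put

$$\xi_j=\sigma_j\pi_j,\qquad \Gamma_{j\alpha}=\gamma_j[y_{j-1}]_\alpha[y_j]_\alpha=[w_{j-1}]_\alpha[c_jw_{j-1}-g_j^u]_\alpha .$$

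The last expression shows that $\Gamma_{j\alpha}$ does not depend on $A$.

**Lemma 4.2.** Take $A=Q$. Every index $0\le j\le k-1$ is tame, and the following statements hold.

(a) The vector $y_j$ converges. If $d$ divides $j$, its limit is cyclic for $\bar Q$.

(b) If $d$ does not divide $j$, then $\gamma_j$ has a positive limit. If $j$ is a positive multiple of $d$, then $\gamma_j/\delta$ has a positive limit, and

$$\Gamma_{j\alpha}/\delta\to\Lambda_\alpha(\bar Q,\bar b),\qquad\alpha=1,\ldots,d. \tag{19}$$

(c) The quantity $\delta^{\lfloor j/d\rfloor}\xi_j$ has a positive limit, and

$$\sigma_j=|y_j|^2/\xi_j+\omega\xi_j(1+O(\delta)). \tag{20}$$

All these limits are smooth functions of $(\bar Q,\bar b)$ and are independent of $\bar\tau$.

**Proof.** For $j=0$, we have $y_0=b/\|b\|$, $\xi_0=1/\|b\|$, and $\sigma_0=(|b|^2+\omega(g_0^z)^2)/\|b\|$. The assertions follow. Now let $1\le j\le k-1$, and assume them for smaller indices. Let $j_0$ be the largest multiple of $d$ that is less than $j$.

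*Step 1. Within a round.* Since $\gamma_{j_0}=O(\delta)$, relations (16) and (17) for the indices $j_0,\ldots,j-1$ are the Lanczos recursion for $Q$, started at $y_{j_0}$, with errors $O(\delta)$. The starting vector has a cyclic limit. Hence the first $d-1$ off-diagonal coefficients of the exact recursion are bounded away from zero, and the next is zero. Step by step, the perturbed coefficients, and the first $d$ vectors, differ from the exact ones by $O(\delta)$.

If $j<j_0+d$, this proves (a) and (b). If $j=j_0+d$, it proves $\gamma_j=O(\delta)$, and (a) and (b) will follow from (19). Indeed, (19) and $\Lambda_\alpha\ne0$ force $\lim[y_{j-1}]_\alpha\ne0$. Then $\gamma_jy_j/\delta$ tends to the cyclic vector with coordinates $\Lambda_\alpha/\lim[y_{j-1}]_\alpha$.

*Step 2. Proof of (19) for $j=d$.* Here $J\ge2$, so $\omega\to0$ and the remainder in (14) is $O(\delta^2)$. In the limit, $c_0,\ldots,c_{d-1}$ are positive, and the first $d$ line searches have positive second derivatives. Deleting the remainder therefore changes $\Gamma_{d\alpha}$ by $O(\delta^2)$. After this deletion, $\Gamma_{d\alpha}$ is a smooth function of $(Q,b,\delta,\omega)$ near $(\bar Q,\bar b,0,0)$.

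When $\delta=0$ and $\omega>0$ is small, the calculation in Lemma 4.1 has no error terms. Then $\gamma_d=0$, and so $\Gamma_{d\alpha}=0$. When $\omega=0$, the variable $z$ stays zero, and the iteration is the one used in (10). Integrating the derivative with respect to $\delta$ gives $\Gamma_{d\alpha}=\delta(\Lambda_\alpha+o(1))$.

*Step 3. Proof of (19) for $j=j_0+d$, $j_0\ge d$.* Now $1\le j_0/d\le J-2$. By (c) and (14), $\sigma_i=O(\delta)$ for $j_0\le i<j$. The iterates of this round thus stay within $O(\delta)$ of $v_{j_0}$.

For this step only, take $A$ to be the leading block of $\nabla^2F(v_{j_0})$. The polynomial in (14) has third derivatives $O(\delta)$. Hence Lemma 4.1 holds with $E_i=O(\delta^2)$ for $j_0\le i<j$. Fix $t>0$, and put

$$X_i=\langle y_i,(A+tI)^{-1}y_i\rangle,\qquad W_i=\gamma_i\langle y_{i-1},(A+tI)^{-1}y_i\rangle .$$

Apply $(A+tI)^{-1}$ to (16) at index $i$. Take inner products, first with $y_i$ and then with $\gamma_{i+1}y_{i+1}-\gamma_iy_{i-1}$. Using (17), we find

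$$W_{i+1}+W_i+1=(\theta_i+t)X_i+O(\delta^2),$$

$$\gamma_{i+1}^2X_{i+1}-\gamma_i^2X_{i-1}=(\theta_i+t)(W_{i+1}-W_i)+O(\delta^2).$$

Multiply the second relation by $X_i$ and substitute the first. It follows that

$$W_i+W_i^2-\gamma_i^2X_{i-1}X_i$$

changes by $O(\delta^2)$ from $i$ to $i+1$. Both $\gamma_{j_0}$ and $\gamma_j$ are $O(\delta)$, so $W_j=W_{j_0}+O(\delta^2)$. Since $A=Q+O(\delta)$, this means that

$$\sum_\alpha\frac{\Gamma_{j\alpha}-\Gamma_{j_0\alpha}}{\kappa_\alpha+t}=O(\delta^2).$$

Take $t=1,\ldots,d$. The resulting Cauchy matrix has a bounded inverse, because the eigenvalues of $\bar Q$ are distinct. Hence $\Gamma_{j\alpha}=\Gamma_{j_0\alpha}+O(\delta^2)$, which proves (19).

*Step 4. Proof of (c).* Return to $A=Q$. By (b), $w_j\ne0$. For $i<j$, the definitions give the exact identity

$$\gamma_{i+1}\xi_{i+1}+\gamma_i\xi_{i-1}=\frac{(c_{i+1}\pi_i+1)+(c_i\pi_i-1)}{\sigma_i}=\theta_i\xi_i .$$

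Consequently,

$$\gamma_1\cdots\gamma_j\,\xi_j=\xi_0\det T_j,$$

where $T_j$ is the symmetric tridiagonal matrix with diagonal $\theta_0,\ldots,\theta_{j-1}$ and off-diagonal $-\gamma_1,\ldots,-\gamma_{j-1}$. Its limit is block diagonal. Each block is a Lanczos matrix for $\bar Q$, and is therefore positive definite. Together with (b), this gives the positive limit of $\delta^{\lfloor j/d\rfloor}\xi_j$.

The last identity in (5) reads $|w_j|^2+\zeta_j^2/\omega=\pi_j$. Multiplying by $\sigma_j/\pi_j$ and using (18) gives (20). Since $\lfloor j/d\rfloor\le J-1$, the right side of (20) is bounded. Thus $j$ is tame.

Each limit was obtained from $(\bar Q,\bar b)$ and the preceding limits by smooth operations that do not involve $\bar\tau$. □

We now state the effect of a whole cycle uniformly. The violation is measured by

$$s=4r^2h(x)^3=1/\delta,$$

and $s_+$ denotes its value at $x_+$.

**Proposition 4.1.** There are continuously differentiable functions $V$, $D$, $Y$ of $(x,\tau)\in\Omega\times[0,\infty)$ with the following properties.

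(a) $\nabla h\,V=0$, $D>0$, and $Y=-\nabla f\,V-D$.

(b) $Y(x,\cdot)$ is a strictly concave quadratic with $Y(x,0)>0$. Its unique positive zero $\tau_*(x)$ is continuously differentiable.

(c) Given $T,\epsilon>0$, there exist $s_0,r_0>0$ such that, whenever $x\in\Omega$, $r\ge r_0$, $s\ge s_0$, and $\tau\le T$, the cycle from $x$ exists, $h>0$ at all its iterates, and

$$\left|\frac{x_+-x}{\ell}-V\right|+\left|\frac{\mathbf L(x)-\mathbf L(x_+)}{\ell}-D\right|+|s_+-s-3Y|\le\epsilon .$$

**Proof.** Consider a sequence as above. Let $\bar y_j$ and $\bar\xi_j$ be the limits in parts (a) and (c) of Lemma 4.2. By (20), $\sigma_j$ tends to

$$\bar\sigma_j=\mathbf 1_{\{j<d\}}\,|\bar y_j|^2/\bar\xi_j+\mathbf 1_{\{j\ge(J-1)d\}}\,\bar\tau\bar\xi_j ,$$

where $\mathbf 1$ denotes an indicator. At $(\bar x,\bar\tau)$, define

$$\bar u=\sum_{j<k}\bar\sigma_j\bar y_j,\qquad V=Z\bar u,\qquad D=\frac12\sum_{j<k}\bar\sigma_j^2,\qquad Y=\bar b^T\bar u-D .$$

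Part (a) is immediate. Also, $Y$ is a quadratic in $\bar\tau$ with negative leading coefficient.

Write $v_k=(u_k,z_k)$. By (15), $u_k\to\bar u$ and $F(v_k)\to-D$. Hence (14) gives $\chi(v_k)\to Y$. Since $\ell^2=\delta h(x)$, relation (7) shows that $h>0$ at all iterates and that

$$s_+=s\,[1+\delta(Y+o(1))]^3=s+3Y+o(1).$$

Thus the sum in (c) tends to zero along every such sequence. If (c) failed, a subsequence of counterexamples with $r,s\to\infty$ would contradict this.

Finally, let $\bar\tau=0$. By (15) and (18),

$$z_k=-\sum_{j<k}\sigma_j\,\omega\xi_j\,(1+O(\delta))\to0 .$$

Hence $Y=q(\bar u)$. Since $\bar b^T\bar u=Y+D>0$, we have $\bar u\ne0$ and $Y>0$. The positive zero is simple, which completes (b). □

## 5. Iteration Counts

Let $x_1$ be feasible, and let $x_{i+1}$ be the final point of the cycle from $x_i$. The multiplier and the penalty are held fixed during the run. Call $(Q,b)$ *generic* if it is nondegenerate and no gradient vanishes in any model cycle. By Lemmas 3.1 and 3.2, almost every pair with $Q$ positive definite is generic.

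**Theorem 5.1.** In problem (2), suppose that $d\ge2$, $h(x_1)=0$, $\nabla h(x_1)\ne0$, and the data at $x_1$ are generic. Let $\Omega$ be a sufficiently small closed ball centered at $x_1$, and let $N(r)$ be the least $i$ with $x_{i+1}\notin\Omega$. There is a constant $C$, independent of $r$, such that

$$C^{-1}r^\nu\le N(r)\le Cr^\nu$$

for all sufficiently large $r$, where $\nu$ is given by (1).

**Proof.** By Lemma 3.1, a small ball satisfies the assumptions of Section 4. Below, $C$ denotes positive constants independent of $r$, and a subscript $i$ on $s$, $\ell$, or $\tau$ refers to $x_i$.

We first show that, for each fixed $i$,

$$x_i=x_1+O(r^{-1/3}),\qquad (2r)^{2/3}h(x_i)\to\eta_i. \tag{21}$$

This holds for $i=1$. Assuming it for $i$, apply Lemma 2.2 at $x_i$ with the scale $(2r)^{-1/3}$. Then $\omega\to0$, and $F$ tends to $-b^Tu+\eta_i\chi+\chi^2/2$, with two derivatives, on bounded sets. The limiting iteration has $z=0$ and is the $i$th model cycle.

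In that cycle, all $c_j$ are positive. Along each search ray, the derivative is negative up to its only zero, where the second derivative is positive. The actual iterates therefore converge, one after another, to the model iterates. Relation (7) gives (21) for $i+1$. It also shows that, for large $r$, $h>0$ at each new iterate of this cycle.

Now put $S=(r/4)^{1/(3J-1)}$. The definitions (13) become

$$\ell=(2rs)^{-1/3},\qquad \tau=(s/S)^{J-1/3}, \tag{22}$$

and $(rS)^{-1/3}$ is a constant multiple of $r^{-\nu}$. Choose

$$0<\tau_-<\min_\Omega\tau_*,\qquad \tau_+>\max_\Omega\tau_* .$$

By Proposition 4.1, there is an $s_0$ such that, for large $r$, every $x\in\Omega$ with $s\ge s_0$ and $\tau\le2\tau_+$ satisfies

$$|x_+-x|\le C\ell,\qquad \mathbf L(x)-\mathbf L(x_+)\ge\ell/C,\qquad |s_+-s|\le C, \tag{23}$$

$$s_+\ge s+1/C\ \text{ if }\tau\le\tau_-,\qquad s_+\le s\ \text{ if }\tau\ge\tau_+. \tag{24}$$

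By Lemma 3.2, we can fix $i_0$ with $\eta_{i_0}^3>s_0$. For large $r$, (21) gives $s_{i_0}>s_0$ and $\tau_{i_0}<\tau_-$. In the range $\tau\le2\tau_+$, a bounded change in $s$ changes $\tau$ by $o(1)$. Hence (23) and (24) imply, by induction, that

$$\min\{s_0+(i-i_0)/C,\ S/C\}\le s_i,\qquad \tau_i\le2\tau_+,\qquad i_0\le i\le N(r). \tag{25}$$

By (22) and (25), $\ell_i\ge r^{-\nu}/C$. Each of these cycles therefore reduces $\mathbf L$ by at least $r^{-\nu}/C$. But $\mathbf L(x_1)=f(x_1)$, while $\mathbf L\ge\min_\Omega(f+\lambda h)$ on $\Omega$. This proves $N(r)\le Cr^\nu$.

For the lower bound, write $N=N(r)$. By (21)–(25), the radius of $\Omega$ is at most

$$O(r^{-1/3})+C\sum_{i=i_0}^N\ell_i\le o(1)+Cr^{-1/3}N^{2/3}+CNr^{-\nu}.$$

Since $\nu\le1/2$, we have $r^{-1/3}N^{2/3}\le(Nr^{-\nu})^{2/3}$. Thus $Nr^{-\nu}$ is bounded away from zero. □

We next apply the theorem to Algorithms 5.1 and 5.2 of Ref. 1. For equality constraints, possibly vector valued, both monitor

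$$K(\lambda,x)=\big(|h(x)|^2+|\nabla f(x)+\lambda^T\nabla h(x)|^2\big)^{1/2}.$$

Each iteration forms a trial multiplier. Algorithm 5.2 also forms a trial point, by one Newton step for $h=0$. The trial is accepted only if its value of $K$ is at most half of a reference value, initially $K(\lambda_0,x_1)$. After a rejection, the penalty is increased if $|\nabla\mathbf L|\le|h|$, and then a cycle is performed whose length is the number of unknowns.

**Corollary 5.1.** Run either algorithm with the Fletcher–Reeves formula, starting penalty $r$, and the least-squares multiplier $\lambda_0$ at $x_1$.

(a) Under the hypotheses of Theorem 5.1, the number of iterations needed to leave a sufficiently small ball about $x_1$ has exact order $r^{2/5}$.

(b) Let $m\ge1$, $n\ge m+2$, and $J=\lceil n/(n-m)\rceil$. There is a problem with $n$ unknowns, a linear cost, one quadratic constraint, and $m-1$ linear constraints, together with a feasible $x_1$, for which halving $K$ takes at least $r^{J/(3J-1)}/C$ iterations when $r$ is large. The problem, $x_1$, and $C$ are independent of $r$. The feasible set is compact, the constraint gradients are independent on it, and the unique minimizer satisfies the second-order sufficiency condition. The bound also holds if each line search returns the global minimizer along its ray.

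**Proof.** Projection onto the null space of $\nabla h(x)$ gives

$$K(\lambda,x)\ge|b(x)|,\qquad|\nabla\mathbf L(x)|\ge|b(x)|$$

for every multiplier and penalty. Moreover, $K(\lambda_0,x_1)=|b(x_1)|>0$. Choose the ball so small that $|b|>|h|$ on it, and so that $|b|>|b(x_1)|/2$ both on it and at the Newton points generated from it. Then every trial is rejected, and the penalty is never increased, while the iterates remain in the ball. Theorem 5.1 applies with $k=d+1$. This gives $J=2$ and proves (a).

For (b), put $d=n-m$ and $k=n$, and choose a generic pair $(Q,b)$. With $x=(x',x'',x''')\in R^d\times R\times R^{m-1}$, consider

$$\text{minimize } -b^Tx',\quad\text{subject to } h_1(x):=q(x')+\tfrac12\big((x'')^2-1\big)=0,\quad x'''=0 .$$

The feasible set is an ellipsoid in a subspace, and the multiplier of $h_1$ at the minimizer is positive. The regularity claims follow.

Start at $x_1=(0,1,0)$, where $\lambda_0=0$. The preconditioner is block diagonal, and $x'''$ stays zero. As in (a), the trials are rejected and the penalty is unchanged. The remaining variables undergo cycles of length $n$ for a problem of the form (2). Theorem 5.1 gives the bound.

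Finally, $\mathbf L$ is bounded below by the convex function $-b^Tx'+r\max\{h_1,0\}^2$, with equality where $h_1\ge0$ and $x'''=0$. Each line search in the proof of Theorem 5.1 ends at a strict local minimizer with $h_1>0$. That point is therefore the unique global minimizer on its line. □

When $k>d$, the violation settles before the iterates have moved appreciably. This determines the limiting motion.

**Theorem 5.2.** Assume the hypotheses of Theorem 5.1, with $k>d$. Put

$$\varphi(x)=\big(2^{J-1}\tau_*(x)\big)^{1/(3J-1)},$$

and let $\hat x$ solve

$$d\hat x/dt=V(\hat x,\tau_*(\hat x))/\varphi(\hat x),\qquad \hat x(0)=x_1,$$

on an interval $[0,t_0]$ during which it stays in the interior of $\Omega$. Then $\hat x$ is feasible, and $f$ decreases strictly along it. For $0<t\le t_0$ and $i=\lceil tr^\nu\rceil$,

$$x_i\to\hat x(t),\qquad r^{1-\nu}h(x_i)\to\varphi(\hat x(t))/2,\qquad\text{as } r\to\infty .$$

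**Proof.** Feasibility and descent follow from Proposition 4.1(a), since $Y=0$ at $\tau_*$. For iterates in $\Omega$, define

$$\Delta_i=s_i-S\,\tau_*(x_i)^{1/(J-1/3)} .$$

Since $J\ge2$, we have $S=O(r^{1/5})$. Each cycle moves $x$ by $O(r^{-1/3})$, so it changes the second term of $\Delta_i$ by $o(1)$.

Fix a small $\epsilon>0$. By (25), $s_i$ exceeds any prescribed constant after a number of cycles independent of $r$. From then on, Proposition 4.1 shows that $\Delta_i$ moves toward zero by at least a fixed positive amount whenever $|\Delta_i|\ge\epsilon S$. Its increments are always bounded. Hence, after $O(S)$ cycles, $|\Delta_i|\le2\epsilon S$ for as long as the iterates stay in $\Omega$.

These initial cycles number $o(r^\nu)$, and together they move $x$ by $O(Sr^{-1/3})=o(1)$. Afterward, $\tau_i=\tau_*(x_i)+O(\epsilon)$. By (13), $\ell=r^{-\nu}(2^{J-1}\tau)^{-1/(3J-1)}$. Therefore,

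$$x_{i+1}=x_i+r^{-\nu}\big[V(x_i,\tau_*(x_i))/\varphi(x_i)+O(\epsilon)\big].$$

This is a perturbed Euler scheme for a Lipschitz vector field. Gronwall's inequality gives an error $O(\epsilon)+o(1)$ on $[0,t_0]$, which also keeps the iterates in $\Omega$. Since $\epsilon$ is arbitrary, the first limit follows. The second follows from $h=1/(2r\ell)$. □

Theorem 5.2 shows that the violation stays at order $r^{\nu-1}$, and it is this violation that shortens the steps. For comparison, we record an elementary bound for cycles that remove it.

**Proposition 5.1.** Let $\Omega$ be a closed ball about a feasible point $x_1$, with $\nabla h\ne0$ and $b\ne0$ on $\Omega$. Let $k\ge1$, assume that the cycles are well defined, and follow each cycle by the Newton step

$$x\leftarrow x-h(x)\nabla h(x)^T/|\nabla h(x)|^2 .$$

Then a cycle or a Newton step ends outside $\Omega$ within $O(r^{1/3})$ cycles.

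**Proof.** Suppose that a cycle starts at $x\in\Omega$ with $|h(x)|\le r^{-2/3}$ and $\mathbf L(x)\le f(x_1)$. Apply Lemma 2.2 with $\ell=r^{-1/3}$. The first direction is $(b,0)+o(1)$, the slope along it is at most $-|b|^2$, and $\nabla^2F$ is bounded on bounded sets. The cycle therefore reduces $\mathbf L$ by at least $r^{-1/3}/C$.

If $x_+\in\Omega$, then $rh(x_+)^2\le C$. The Newton step has length at most $C|h(x_+)|$, and it leaves a violation of at most $Ch(x_+)^2\le C/r$. It increases $\mathbf L$ by at most

$$C|h(x_+)|-rh(x_+)^2+C/r=O(1/r).$$

For large $r$, the starting conditions thus hold again, and the net reduction is at least $r^{-1/3}/C$. Since $\mathbf L$ is bounded below on $\Omega$ independently of $r$, the result follows. □

Every exponent in (1) exceeds $1/3$. Under the hypotheses of Theorem 5.1, and for large $r$, one preconditioned steepest descent step followed by one Newton step therefore leaves the ball in fewer cycles than Fletcher–Reeves cycles of any fixed length without restoration.
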